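# A SHORT PROOF OF THE MINIMAX THEOREM FOR MONOTONE *M*-ESTIMATES OF LOCATION

Claude

*Autonomous unpublished manuscript*

Fraiman, Yohai and Zamar (2001) minimized the worst value of a loss depending on asymptotic bias and variance over a full contamination neighborhood of a normal distribution with known scale. We give a short proof of their theorem for the same bounded monotone scores and lower semicontinuous monotone losses, with the median admitted as a limiting score. The proof uses the intermediate value theorem and the Cauchy–Schwarz inequality to improve any score by one that is concave on the positive axis. It also shows that the two side conditions of the theorem, previously checked numerically, are not needed.

*Key words and phrases.* Contamination neighborhood, maximum bias, minimax variance, $M$-estimates.

## 1. Introduction

Huber (1964) treated the bias and the variance of a location estimate as separate minimax problems. The median solves the first. A truncated linear score solves the second when the contamination is symmetric. Hampel (1974) linked the two criteria by minimizing the variance at the model under a bound on the influence function, and Martin and Zamar (1993) replaced that bound by one on the maximum bias.

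Fraiman, Yohai and Zamar (2001), hereafter FYZ, let arbitrary contamination act on bias and variance together. Their main result, Theorem 4, says that a truncated combination of $y$ and $\tanh(ty)$ is minimax among monotone scores if two side conditions hold. One rules out competitors with large bias. The other requires contamination at infinity to be least favorable for the candidate. FYZ checked both numerically for the loss associated with confidence intervals. Ruckdeschel (2010, Section 4.4) singles out the second as the crucial assumption of the method.

The proof of FYZ, the only one known to us, classifies scores by their bias and their supremum. Three ranges of the supremum are treated separately, one of them through the signs of the solution of a linear system. A further estimate deals with large bias and gives rise to the first side condition (see their Lemmas 2–7).

We replace this analysis by one comparison. Given a score, we choose a competitor by solving two scalar equations in succession, and a single inequality shows that it is at least as good. The competitor may have smaller bias than the given score, so large bias needs no separate treatment. It is concave on the positive axis, so the second side condition holds automatically. In the setting of FYZ, recalled in Section 2, this proves their theorem without either condition.

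Several ingredients are not new. The family of scores, the passage to contamination at infinity, the identity in Lemma 1(d) and the closing compactness argument come from FYZ. Lemma 2(b) extends their Lemma 8 from Huber scores to concave scores. Treating truncation as a projection is the classical device for Hampel's problem, and FYZ use it too. Our equation (A.3) is an analogue of the equations for the truncation point in Huber (1964) and Rieder (1994, Theorem 5.5.7). What we add is the construction of the competitor, which lets these ideas settle all cases at once. No result of those papers is assumed in the proofs.

Section 2 sets up the problem and states two elementary lemmas. Section 3 gives the results and compares them with the original statement. The proofs are in the Appendix.

## 2. Definitions and background

Fix a sample size $n$ and $0<\varepsilon<1/2$, and put $\kappa=\varepsilon/(1-\varepsilon)$. Let $Z$ be standard normal, with distribution $\Phi$ and density $\phi$. The distribution of the observations lies in

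$$\mathscr V(\Phi,\varepsilon)=\{(1-\varepsilon)\Phi+\varepsilon H:\ H\text{ any distribution}\}.$$

The class $\mathscr C$ consists of the scores that satisfy A1 and at least one of A2 and A3.

A1. $\psi$ is odd, bounded, continuous and nondecreasing, and $\psi(\infty)>0$.

A2. $\psi'$ exists everywhere and is uniformly continuous.

A3. For some $c>0$, $\psi$ is continuously differentiable on $[-c,c]$, with one-sided derivatives at the ends, and constant on $[c,\infty)$. In this case we set $\psi'=0$ outside $(-c,c)$.

Huber's scores $\psi^H_c(y)=\max\{-c,\min\{y,c\}\}$ belong to $\mathscr C$. Rescaling a score does not change the estimate, so we normalize by $\psi(\infty)=1$ in the lemmas and proofs.

The asymptotic bias $T=T(F,\psi)$ and variance $v(F,\psi)$ are defined by

$$\mathrm E_F\psi(Y-T)=0,\qquad v(F,\psi)=\frac{\mathrm E_F\psi^2(Y-T)}{[\mathrm E_F\psi'(Y-T)]^2}. \tag{2.1}$$

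For the limiting score $\psi=\operatorname{sign}$, $T$ is the median of $F$ and $v$ has its usual value $1/[2f(T)]^2$. To cover every $F$, we take $f(T)=\liminf_{h\downarrow0}P_F(|Y-T|<h)/(2h)$.

The loss $g:\mathbb R\times[0,\infty)\to[0,\infty]$ is subject to the following assumption, which collects C1–C5 of FYZ.

G. The function $g(x_1,x_2)$ is lower semicontinuous, even in $x_1$, and nondecreasing in $|x_1|$ and in $x_2$. For some $m>0$, $g(\sigma x_1,\sigma^2x_2)=\sigma^mg(x_1,x_2)$ for all $\sigma>0$.

Homogeneity serves only to reduce a central model $N(\mu_0,\sigma_0^2)$ with known $\sigma_0$ to $\Phi$. That reduction divides every risk by $\sigma_0^m$.

Let $F^y$ be the member of $\mathscr V(\Phi,\varepsilon)$ for which $H$ is the point mass at $y$. The maximum risk and the risk under contamination at infinity are

$$L_g(\psi)=\sup_{F\in\mathscr V(\Phi,\varepsilon)}g\Big(T(F,\psi),\frac{v(F,\psi)}n\Big),\qquad 
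l_g(\psi)=g\Big(\lim_{y\to\infty}T(F^y,\psi),\ \lim_{y\to\infty}\frac{v(F^y,\psi)}n\Big).$$

To compute $l_g$, let $\mathscr S$ be the set of all odd nondecreasing functions with $\psi(\infty)=1$. For $\psi\in\mathscr S$ define $B=B(\psi)$ by

$$\mathrm E\psi(Z+B)=\kappa, \tag{2.2}$$

and put

$$N(\psi)=\kappa+\mathrm E\psi^2(Z+B),\qquad D(\psi)=\mathrm E\{Z\psi(Z+B)\},\qquad V(\psi)=\frac{N(\psi)}{(1-\varepsilon)D(\psi)^2}. \tag{2.3}$$

Write $\lambda_t(y)=\tanh(ty)$.

**LEMMA 1.** *Let $\psi,\psi_1,\psi_2,\ldots\in\mathscr S$.*

(a) *The function $t\mapsto\mathrm E\psi(Z+t)$ is odd, tends to $1$ as $t\to\infty$, and has the positive derivative $\mathrm E\{Z\psi(Z+t)\}$. Thus $B(\psi)$ and $D(\psi)$ are well defined and positive.*

(b) *If $\psi_k\to\psi$ pointwise, then $B$, $N$, $D$ and $V$ at $\psi_k$ converge to their values at $\psi$.*

(c) *If $\psi_1\le\psi_2$ on $(0,\infty)$ and $t>0$, then $\mathrm E\psi_1(Z+t)\le\mathrm E\psi_2(Z+t)$, strictly if the functions differ on an interval. In particular, $B(\psi_2)\le B(\psi_1)$.*

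(d) *For $t>0$, $\mathrm E\{\lambda_t(Z+t)\psi(Z+t)\}=\mathrm E\psi(Z+t)$.*

**LEMMA 2.** *Assume* G *and let $\psi\in\mathscr C\cup\{\operatorname{sign}\}$.*

(a) *For every $F\in\mathscr V(\Phi,\varepsilon)$, $T(F,\psi)$ is well defined and $|T(F,\psi)|\le B(\psi)$. Moreover,*

$$l_g(\psi)=g\big(B(\psi),V(\psi)/n\big)\le L_g(\psi).$$

(b) *If $\psi$ is concave on $(0,\infty)$, then $L_g(\psi)=l_g(\psi)$.*

## 3. Minimaxity on $\mathscr V(\Phi,\varepsilon)$

FYZ consider the odd functions given for $y\ge0$ by

$$\psi_{a,b,c,t}(y)=a\lambda_t(y\wedge c)+b\,[\,y\wedge c-t\lambda_t(y\wedge c)\,],\qquad a,b,c,t\ge0, \tag{3.1}$$

where $y\wedge c=\min\{y,c\}$. We need only the scores

$$\rho_{\alpha,\beta,t}(y)=\psi^H_1\big(\alpha y+\beta\lambda_t(y)\big),\qquad \alpha>0,\ \beta\ge0,\ t>0. \tag{3.2}$$

Such a score equals (3.1) with $b=\alpha$, $a=\beta+\alpha t$ and $c$ the root of $\alpha c+\beta\lambda_t(c)=1$. It satisfies A1 and A3. On $(0,\infty)$ it is the minimum of two concave functions, hence concave.

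The first theorem contains the whole optimization and does not involve the loss.

**THEOREM 1.** *For every $\psi\in\mathscr C$ there is a score $\rho=\rho_{\alpha,\beta,t}$, with $\alpha>\kappa$ and $t=B(\rho)$, such that*

$$B(\rho)\le B(\psi)\qquad\text{and}\qquad V(\rho)\le V(\psi).$$

The minimax theorem follows by compactness.

**THEOREM 2.** *Let $0<\varepsilon<1/2$ and $n\ge1$, and assume* G. *There is a score $\psi^*$, either of the form* (3.2) *or equal to* $\operatorname{sign}$, *such that*

$$L_g(\psi^*)=l_g(\psi^*)\le l_g(\psi)\le L_g(\psi)\qquad\text{for all }\psi\in\mathscr C\cup\{\operatorname{sign}\}. \tag{3.3}$$

**REMARK 1.** Theorem 4 of FYZ makes two assertions. First, $l_g$ attains a minimum over the family (3.1). Second, the minimizer is minimax in $\mathscr C$ if its values of $L_g$ and $l_g$ agree [their (4.12)] and its value of $l_g$ does not exceed a certain threshold depending on $g$, $\varepsilon$ and $n$ [their (4.11)].

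Both assertions follow from (3.3). Our $\psi^*$ minimizes $l_g$ over the family and is minimax with neither condition assumed. Any other minimizer has the same value of $l_g$, so it is minimax as soon as it satisfies (4.12).

**REMARK 2.** Two conventions are implicit in the statement of FYZ, and we use both.

(i) The case $c=0$ of (3.1) stands for the limiting score $\operatorname{sign}$. Their search set (4.14) includes $c=0$, and the statement requires this reading. For $g=|x_1|$, Lemma 1 shows that the infimum of $l_g$ is $B(\operatorname{sign})$ and that no continuous score attains it.

(ii) The minimum is over those members of (3.1) for which $l_g$ is defined, namely the members of $\mathscr C$, up to a constant factor, and $\operatorname{sign}$. The formula also produces the zero function and, for $t>1$, nonmonotone functions for which the first equation in (2.1) can have several roots. The search in FYZ is confined to $t\le1$, whereas Theorem 2 needs no such bound.

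For the variance alone, the proof of Theorem 1 identifies the solution exactly.

**COROLLARY 1.** *The equations*

$$\mathrm E\psi^H_c(Z+s)=\kappa c,\qquad P(|Z+s|<c)=\kappa c^2+\mathrm E\{\psi^H_c(Z+s)^2\} \tag{3.4}$$

*have a solution with $c>0$ and $s>0$. For any such solution, $\psi^H_c$ minimizes $\sup_{F\in\mathscr V(\Phi,\varepsilon)}v(F,\psi)$ over $\mathscr C$.*

With $s$ replaced by $0$, the second equation becomes $2\phi(c)/c-2\Phi(-c)=\kappa$, which is Huber's (1964) equation for symmetric contamination.

## APPENDIX

**PROOF OF LEMMA 1.** (a) Oddness follows from the symmetry of $Z$, and the limit from dominated convergence. Differentiating $\int\psi(y)\phi(y-t)\,dy$ gives

$$\mathrm E\{Z\psi(Z+t)\}=\int_0^\infty z\,[\psi(t+z)-\psi(t-z)]\,\phi(z)\,dz .$$

The bracket is nonnegative and tends to $2$, so the integral is positive.

(b) Let $B=B(\psi)$ and $\eta>0$. The inequalities $\mathrm E\psi(Z+B-\eta)<\kappa<\mathrm E\psi(Z+B+\eta)$ remain true with $\psi_k$ in place of $\psi$ for large $k$. Hence $B(\psi_k)\to B$. Now apply dominated convergence to the integrals of $\psi_k^2(y)$ and $(y-B(\psi_k))\psi_k(y)$ against $\phi(y-B(\psi_k))\,dy$.

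(c), (d) Since $\psi$ is odd and $\lambda_t\psi$ is even,

$$\begin{aligned}
\mathrm E\psi(Z+t)&=\int_0^\infty\psi(y)\,[\phi(y-t)-\phi(y+t)]\,dy,\\
\mathrm E\{\lambda_t(Z+t)\psi(Z+t)\}&=\int_0^\infty\psi(y)\,\lambda_t(y)[\phi(y-t)+\phi(y+t)]\,dy .
\end{aligned}$$

The two weights are positive, and they are equal because $\phi(y-t)/\phi(y+t)=e^{2ty}$. $\square$

**PROOF OF LEMMA 2.** First let $\psi\in\mathscr C$, and write $B=B(\psi)$. The equation for $T$ is

$$\mathrm E\psi(Z+T)=\kappa\,\mathrm E_H\psi(Y-T).$$

The left side increases continuously and strictly from $-1$ to $1$. The right side is continuous and nonincreasing, with values in $[-\kappa,\kappa]$. So there is exactly one root, and $|T|\le B$. By symmetry,

$$v(F,\psi)=\frac{(1-\varepsilon)\mathrm E\psi^2(Z+T)+\varepsilon\,\mathrm E_H\psi^2(Y-T)}{[(1-\varepsilon)\mathrm E\psi'(Z+T)+\varepsilon\,\mathrm E_H\psi'(Y-T)]^2}. \tag{A.1}$$

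The derivative $\psi'$ is bounded and vanishes at infinity. Under A2 this holds because it is integrable and uniformly continuous. Integration by parts gives $\mathrm E\psi'(Z+B)=D(\psi)$.

Take $F=F^y$ and let $y\to\infty$. Then $\psi(y-T)\to1$ and $\psi'(y-T)\to0$, so $T\to B$ and $v\to V(\psi)$. This gives the formula for $l_g$, and lower semicontinuity gives $l_g\le L_g$.

If $\psi$ is concave on $(0,\infty)$, then $\psi'$ and $1-\psi^2$ are even, nonnegative and nonincreasing in $|y|$. For any such function $h$, $\mathrm Eh(Z+t)$ is nonincreasing in $|t|$. Indeed, the sets $\{h>u\}$ are symmetric intervals, and $P(|Z+t|<r)$ is nonincreasing in $|t|$. Since $|T|\le B$, $\psi^2\le1$ and $\psi'\ge0$, (A.1) yields $v(F,\psi)\le V(\psi)$. The monotonicity of $g$ then gives $L_g\le l_g$.

For $\psi=\operatorname{sign}$, (2.2) and (2.3) give $(1-\varepsilon)\Phi(B)=1/2$ and $V=[2(1-\varepsilon)\phi(B)]^{-2}$. Every $F\in\mathscr V(\Phi,\varepsilon)$ is strictly increasing, and its median satisfies $|T|\le B$ and $f(T)\ge(1-\varepsilon)\phi(B)$. Both bounds are attained at $F^y$ for $y>B$. This proves (a) and (b) in this case. $\square$

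**PROOF OF THEOREM 1.** Put $t=B(\psi)$.

*Step 1: the bias.* Fix $\alpha>0$. Move the point $(s,\beta)$ along the broken line that runs from $(0,0)$ to $(t,0)$ and then upward, that is,

$$(s,\beta)=\big(u\wedge t,\ (u-t)^+\big),\qquad u\ge0.$$

The quantity $M(\alpha,u)=\mathrm E\rho_{\alpha,\beta,t}(Z+s)$ is jointly continuous and vanishes at $u=0$. It increases strictly in $u$, by Lemma 1(a) on the first segment and Lemma 1(c) on the second. Its limit as $u\to\infty$ is $\mathrm E\operatorname{sign}(Z+t)$. By Lemma 1(c) this exceeds $\mathrm E\psi(Z+t)=\kappa$, because $\psi<1$ near the origin.

Hence $M(\alpha,u)=\kappa$ has exactly one root $u(\alpha)$. The root is continuous in $\alpha$, since strict inequalities on either side of it persist under small changes of $\alpha$. Write $\rho_\alpha$ for the corresponding score. By construction,

$$B(\rho_\alpha)=s\le t,\qquad\text{and } s=t\text{ whenever }\beta>0. \tag{A.2}$$

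*Step 2: the slope.* By Lemma 1(b), $N(\rho_\alpha)-\alpha D(\rho_\alpha)$ is continuous in $\alpha$. It is positive at $\alpha=\kappa$, because $N\ge\kappa$ and $D\le\mathrm E|Z|<1$. As $\alpha\to\infty$, $\rho_\alpha\to\operatorname{sign}$ pointwise, so $D(\rho_\alpha)$ has a positive limit while $N(\rho_\alpha)\le\kappa+1$. The difference therefore tends to $-\infty$. Choose $\alpha>\kappa$ so that $\rho=\rho_\alpha$ satisfies

$$N(\rho)=\alpha D(\rho). \tag{A.3}$$

*Step 3: the variance.* Put

$$X=\psi(Z+t),\qquad W=\rho(Z+s),\qquad U=\alpha(Z+s)+\beta\lambda_t(Z+t).$$

By (A.2), $W$ is $U$ truncated to $[-1,1]$. Since $|X|\le1$, we have the pointwise inequality

$$U(X-W)\le W(X-W). \tag{A.4}$$

Both $X$ and $W$ have mean $\kappa$. If $\beta>0$, then $s=t$, and Lemma 1(d) gives $\mathrm E\{\lambda_t(Z+t)(X-W)\}=0$. Thus only the term $\alpha Z$ of $U$ contributes to the expectation of the left side of (A.4), and

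$$\alpha D(\psi)-\alpha D(\rho)\le\mathrm E(WX)-\mathrm EW^2=\kappa+\mathrm E(WX)-N(\rho).$$

By (A.3) the terms $\alpha D(\rho)$ and $N(\rho)$ cancel. The Cauchy–Schwarz inequality for the vectors $(\sqrt\kappa,W)$ and $(\sqrt\kappa,X)$ in $\mathbb R\times L^2$ now gives

$$\alpha D(\psi)\le\kappa+\mathrm E(WX)\le\sqrt{N(\rho)N(\psi)} .$$

Squaring and using (A.3) once more,

$$\frac{N(\psi)}{D(\psi)^2}\ge\frac{\alpha^2}{N(\rho)}=\frac{N(\rho)}{D(\rho)^2}.$$

So $V(\rho)\le V(\psi)$, and $B(\rho)\le B(\psi)$ by (A.2). Finally, $\rho=\rho_{\alpha,\beta,s}$ with $s=B(\rho)$, because either $s=t$ or $\beta=0$. $\square$

**PROOF OF THEOREM 2.** Put $t_0=B(\operatorname{sign})>0$ and $t_1=B(\rho_{\kappa,0,1})$. Let $\mathscr R$ be the family of the scores $\rho_{\alpha,\beta,t}$ with parameters in the compact set

$$[\kappa,\infty]\times[0,\infty]\times[t_0,t_1],$$

where $\rho_{\alpha,\beta,t}=\operatorname{sign}$ if $\alpha$ or $\beta$ is infinite. For each $y$, $\rho_{\alpha,\beta,t}(y)$ is continuous on this set. By Lemma 1(b), $l_g=g(B,V/n)$ is lower semicontinuous there, so it attains its minimum at some $\psi^*\in\mathscr R$. Since $\psi^*$ is concave on $(0,\infty)$, Lemma 2(b) gives $L_g(\psi^*)=l_g(\psi^*)$.

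Given $\psi\in\mathscr C$, take $\rho$ from Theorem 1. On $(0,\infty)$ it lies between $\rho_{\kappa,0,1}$ and $\operatorname{sign}$. Hence $t_0\le B(\rho)\le t_1$ by Lemma 1(c), and $\rho\in\mathscr R$. The monotonicity of $g$ and Lemma 2(a) give

$$l_g(\psi^*)\le l_g(\rho)\le l_g(\psi)\le L_g(\psi).$$

For $\psi=\operatorname{sign}$ the same holds with $\rho=\operatorname{sign}\in\mathscr R$. $\square$

**PROOF OF COROLLARY 1.** In the proof of Theorem 1, omit Step 1 and take $\beta=0$, $\rho_\alpha(y)=\psi_1^H(\alpha y)$ and $s=B(\rho_\alpha)$. These choices do not depend on $\psi$. Step 2 supplies a solution of (A.3). With $c=1/\alpha$ we have $\rho_\alpha=\psi^H_c/c$ and $D(\rho_\alpha)=P(|Z+s|<c)/c$, so (2.2) and (A.3) are exactly (3.4).

When $\beta=0$, Step 3 uses no relation between $s$ and $t$. It therefore gives $V(\rho_\alpha)\le V(\psi)$ for every $\psi\in\mathscr C$ and every solution of (3.4). Apply Lemma 2 with $g(x_1,x_2)=x_2$. $\square$
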